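# Sparse Multiple Quantile Regression Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$ linear conditional quantiles with $s$-sparse coefficients in dimension $p$, Park, He & Zhou (2017) proved the error bound $(s\log p/n)^{1/2}$. We show that the attainable error depends on the spread $\sigma(x)$ between the outer quantiles and can be polynomially smaller. Let $r_n$ solve $nE\min(1,r_n^2/\sigma^2)=s\log(ep/s)$. For a class of log-concave designs, $r_n$ ranges from $s\log(ep/s)/n$ to its square root, and a short sequence of linear programs attains the error $r_n$ plus a parametric term. For fixed $K$ and a bounded number of covariates in the spread, this is minimax up to constants, even if the spread is known. For arbitrary fixed designs, a Dantzig-type estimator satisfies a scale-free bound that implies the earlier rate.

*Key words and phrases:* Heteroscedasticity, high dimensional data, minimax rate, model selection, quantile regression.

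## 1 Introduction

Quantile regression is fitted at several levels because covariates may change the dispersion of a response as well as its location. In high dimensions, Belloni & Chernozhukov (2011) obtained the rate $(s\log p/n)^{1/2}$ under restricted eigenvalue (RE) and restricted nonlinear impact (RNI) conditions. Park, He & Zhou (2017) proved this rate for a joint Dantzig-type estimator. They also recovered the model structure when the nonzero coefficients and interquantile differences are at least of that order.

Wang & He (2024) dispensed with the RNI condition and gave the worst-case lower bound $\{s\log(p/s)/n\}^{1/2}$. Sorted penalties attain this order for Lipschitz losses (Alquier, Cottet & Lecué (2019)). Tan, Wang & Zhou (2022) obtained oracle rates, essentially $(s/n)^{1/2}$, when all nonzero coefficients exceed a multiple of $(\log p/n)^{1/2}$.

These worst-case rates make no use of heterogeneity. Yet two linear quantiles determine a sparse linear spread, which tells us which observations are precise. We determine what this information is worth. Suppose, for example, that the covariates are independent and uniform, and that the spread is proportional to the distance of one covariate from its endpoint. This is the type of heterogeneity simulated by Wang, Wu & Li (2012). For fixed $K$, our results give the minimax $\ell_2$ error
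$$
\frac{s\log(ep/s)}{n}+\frac1{n^{1/2}},
$$
attained in polynomial time without a beta-min condition or any moment of the response.

Weighting by an estimated scale is classical in fixed dimension (Newey & Powell (1990), Koenker & Zhao (1994)). The closest work is Baby et al. (2023). For dense mean regression with $p<n$, Gaussian covariates and noise $(x^T\gamma)\epsilon$, they found the rate $p/n+n^{-1/2}$ up to logarithms. That phenomenon is theirs, as is the idea of alternating scale estimates and weighted fits under a decreasing floor. Compton & Schramm (2026) study polynomial-time regression with unstructured noise scales.

Sparsity brings a further obstacle: the weighted design is ill-conditioned in a sparse direction, so its RE constant degenerates. We leave the offending coordinates unpenalized, a device also used by Kelner et al. (2023), and learn them during the iteration. Our fixed-design estimator combines the Dantzig selector (Candès & Tao (2007)) with sign constraints in the spirit of Rousseeuw & Hubert (1999) and Dümbgen & Johns (2004).

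Section 2 gives the model. Section 3 treats arbitrary designs. Section 4 contains the main result and its lower bound. The conditions, computation and proofs are discussed in the Appendix.

## 2 Model and Notation

The observations $(x_i,y_i)$ are independent, and $x_i\in\mathbb R^p$ has first coordinate 1. Let $F(\cdot\mid x)$ be the conditional distribution function of the response. For levels $0<\tau_1<\dots<\tau_K<1$ with $K\ge2$, assume
$$
F\{x^T\beta(\tau_k)\mid x\}=\tau_k,\qquad \|\beta(\tau_k)\|_0\le s\qquad(k=1,\dots,K).
$$
We take $p\ge n\vee K$ and $1\le s\le n$. Put $m_j=j\log(ep/j)$ and $m=m_s$, so that $m\ge\log(ep)>\log K$. Define
$$
\gamma=\beta(\tau_K)-\beta(\tau_1),\qquad \sigma=\sigma(x)=x^T\gamma>0 .
$$
For $g\in\mathbb R^p$ let $A(g)=\operatorname{supp}(g)\cup\{1\}$. Set $B=A(\gamma)$ and $d=|B|\le3s$. The vector $\delta_A$ agrees with $\delta$ on $A$ and vanishes elsewhere, and $\rho_\tau(u)=u(\tau-I\{u<0\})$.

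## 3 A Dantzig-type Estimator for Arbitrary Designs

In this section $x_1,\dots,x_n$ are fixed.

**Condition 1** (with parameters $g,a$). We have $\|g\|_0\le 2s$ and $a\in(0,1]$. At every design point $x^Tg>0$, and for all $k$ and $u\in\mathbb R$,
$$
|F\{x^T\beta(\tau_k)+u\mid x\}-\tau_k|\ge a\min\{1,|u|/x^Tg\}.
$$

For $1\le j\le n$, each pair $v,g\in\mathbb R^p$ of $2j$-sparse vectors defines a test vector $h\in\mathbb R^n$. Let $l$ be the smallest integer such that $1\le4^l\le n/j$ and $|x_i^Tv|\ge2^{-l}|x_i^Tg|$, and set $h_i=2^{-l}\operatorname{sign}(x_i^Tv)$. If no such $l$ exists, set $h_i=0$. Let $\mathcal H_j$ collect these vectors. For a large universal constant $C_0$, let $(\bar\beta^{(k)})_{k\le K}$ minimize $\max_k\|\beta^{(k)}\|_0$ subject to
$$
\Big|\sum_i h_i\big[I\{y_i\le x_i^T\beta^{(k)}\}-\tau_k\big]\Big|\le C_0m_j^{1/2}\|h\|_2\qquad(k\le K,\ j\le n,\ h\in\mathcal H_j). \tag{3.1}
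$$

**Theorem 1.** *There is a universal $C$ such that, with probability at least $1-1/p$, for every $(g,a)$ satisfying Condition 1,*
$$
\max_k\sum_{i=1}^n\min\Big[1,\ \frac{[x_i^T\{\bar\beta^{(k)}-\beta(\tau_k)\}]^2}{(x_i^Tg)^2}\Big]\le\frac{Cm}{a^2}.
$$

The theorem needs no design condition, and the estimator does not use $s$, $g$ or $a$. With $g=\gamma$, each error is measured against the spread at its own design point. A constant scale gives the rate of Park, He & Zhou (2017), with $\log(ep/s)$ in place of $\log p$.

**Corollary 1.** *Suppose the conditional densities are $U'$-Lipschitz and at least $L_0$ at the $K$ quantiles. Suppose every $2s$-sparse $\delta$ satisfies the RE and RNI inequalities*
$$
\|X\delta\|_2\ge k_0n^{1/2}\|\delta\|_2,\qquad \|X\delta\|_2^3\ge qn^{1/2}\|X\delta\|_3^3,
$$
*where $X$ is the design matrix and $q\ge CU'L_0^{-2}(m/n)^{1/2}$ for a large universal $C$. Then, with probability at least $1-1/p$, $\max_k\|\bar\beta^{(k)}-\beta(\tau_k)\|_2\le C(m/n)^{1/2}/(L_0k_0)$.*

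## 4 A Reweighted Procedure and Its Optimality

We now observe $2n$ independent copies of $(x,y)$.

### 4.1 Procedure

The inputs are the sparsity bound $s$ and a constant $\Lambda$. Put $M=\Lambda^5m$ and start from $(g,t)=(0,\Lambda)$.

*Step 1.* Let $w(x)=1/(x^Tg\vee t)$, $\hat N=\sum_{i\le n}w(x_i)^2$ and $\hat r=(m/\hat N)^{1/2}$. For each $k$, let $\hat\beta^{(k)}$ minimize
$$
\sum_{i\le n}w(x_i)\rho_{\tau_k}(y_i-x_i^T\beta)+\Lambda(m\hat N/s)^{1/2}\|\beta_{A(g)^c}\|_1. \tag{4.1}
$$

*Step 2.* Let $\hat\gamma=\hat\beta^{(K)}-\hat\beta^{(1)}$. Choose a set $A'\ni1$ of least cardinality with $\|\hat\gamma_{(A')^c}\|_2\le\Lambda^2\hat r$. Obtain $g'$ by rounding the entries of $\hat\gamma_{A'}$ to the nearest multiples of $\eta=(m/n)^2s^{-1/2}$.

*Step 3.* If $t/2\ge m/n$ and $x_i^Tg'\le t/2$ for at least $M$ indices $i\le n$, replace $(g,t)$ by $(g',t/2)$ and return to Step 1.

*Step 4.* Otherwise, among the vectors that agree with $\hat\beta^{(k)}$ outside $A(g)$, let $\tilde\beta^{(k)}$ minimize
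$$
\sum_{i=n+1}^{2n}I\{x_i^Tg'\ge1/\Lambda\}\,\rho_{\tau_k}(y_i-x_i^T\beta).
$$

### 4.2 Conditions

**Condition 2.** For almost every $x$, Condition 1 holds with $g=\gamma$, and $|F\{x^T\beta(\tau_k)+u\mid x\}-\tau_k|\le|u|/\{a\sigma(x)\}$ for all $k$ and $u$.

**Condition 3.** We have $x=(1,z^T)^T$, where $z$ has mean zero and a log-concave density. For some $\kappa\ge1$, the median $\mu$ of $\sigma$ lies in $[1/\kappa,\kappa]$, and

(i) $\operatorname{cov}\{(x_j)_{j\notin A}\mid x_A\}\succeq\kappa^{-2}I$ almost surely, whenever $1\in A$ and $|A|\le d$;

(ii) $E\{xx^T/(\sigma\vee t)^2\}\preceq\kappa^2E\{1/(\sigma\vee t)^2\}I$ for all $t>0$.

### 4.3 Theoretical Properties

For $n>2m$, define $r_n$ by
$$
\Psi(r_n)=m/n,\qquad \Psi(r)=E\min(1,r^2/\sigma^2).
$$
Below, $\hat r$ and $\hat\beta^{(k)}$ come from the last pass through Step 1.

**Theorem 2.** *Suppose Conditions 2 and 3 hold. There is $\Lambda_0=\Lambda_0(a,\kappa)$ such that the following holds for each $\Lambda\ge\Lambda_0$, with $C=C(a,\kappa,\Lambda)$. If $n\ge Cm$ and $e^{-m}\le\alpha<1$, then with probability at least $1-2\alpha$ we have $C^{-1}r_n\le\hat r\le Cr_n$ and*
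$$
\max_k\|\{\hat\beta^{(k)}-\beta(\tau_k)\}_{B^c}\|_2\le Cr_n, \tag{4.2}
$$
$$
\max_k\|\tilde\beta^{(k)}-\beta(\tau_k)\|_2\le Cr_n+C\Big\{\frac{d+\log(K/\alpha)}n\Big\}^{1/2}. \tag{4.3}
$$

By Lemma 2, $m/n\lesssim r_n\lesssim(m/n)^{1/2}$, so both bounds are always $O\{(m/n)^{1/2}\}$. If $\mathrm{pr}(\sigma\le u)\asymp u^\nu$ as $u\downarrow0$, direct integration gives
$$
r_n\asymp\begin{cases}(m/n)^{1/\nu},&1\le\nu<2,\\ [m/\{n\log(n/m)\}]^{1/2},&\nu=2,\\ (m/n)^{1/2},&\nu>2.\end{cases}
$$
The example in Section 1 has $\nu=1$ and $d=2$. There, for fixed $K$ and $\alpha$, (4.3) is of smaller order even than $(s/n)^{1/2}$ when $s\to\infty$ and $s\log^2p=o(n)$.

**Theorem 3.** *Fix any $\gamma$ and law of $x$ satisfying Condition 3, with $d\le s/2$. Consider the models*
$$
y=x^T\beta+\sigma(x)\epsilon,\qquad|\operatorname{supp}(\beta)\cup B|\le s,
$$
*where $\epsilon\sim N(0,\varsigma^2)$ is independent of $x$ and $\varsigma=1/\{\Phi^{-1}(\tau_K)-\Phi^{-1}(\tau_1)\}$. There are $c,C>0$, depending only on $\kappa,\tau_1,\tau_K$, such that for $n\ge Cm$, every $k$ and every estimator $b$,*
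$$
\sup_\beta\mathrm{pr}\big[\|\{b-\beta(\tau_k)\}_{B^c}\|_2\ge cr_n\big]\ge\tfrac12,\qquad
\sup_\beta\mathrm{pr}\big\{\|b-\beta(\tau_k)\|_2\ge c(r_n+n^{-1/2})\big\}\ge\tfrac14 .
$$

These models have spread vector $\gamma$ and satisfy Condition 2. Thus (4.2) is optimal for each such $\gamma$ separately. So is (4.3) whenever $d+\log K\lesssim1+nr_n^2$; we do not claim that it is sharp otherwise. Theorem 3 also shows that the order $(m/n)^{1/2}$ cannot be improved when the spread is bounded away from zero.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\xi_1$ and $\xi_2$ be at least the right sides of (4.2) and (4.3). Suppose that nonzero adjacent differences $\beta_j(\tau_k)-\beta_j(\tau_{k-1})$ exceed $4\xi_2$ in absolute value, nonzero slopes that do not depend on $k$ exceed $2\xi_1$, and all other nonzero coefficients exceed $2\xi_2$. Then, with probability at least $1-2\alpha$, thresholding recovers the supports of all the $\beta(\tau_k)$ and of all adjacent differences.*

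In the example, one may take $\xi_1\asymp m/n$. This is $o\{(\log p/n)^{1/2}\}$ when $s^2\log p=o(n)$.

## 5 Appendix

### 5.1 Discussion of the Condition in Section 3

Consider a linear location-scale model whose error density is bounded above, and bounded below near the quantiles of interest. Rescaling shows that Condition 1 with $g=\gamma$ and Condition 2 hold. Cauchy errors are allowed, and the scale may approach zero.

Both conditions also hold when all conditional densities $f$ are log-concave, however their shape varies with $x$. Put $\tau_0=\{\tau_1\wedge(1-\tau_K)\}/2$. The function $J=f\circ F^{-1}$ is concave (Bobkov (1996)), so $J\ge\tau_0\sup J$ on $[\tau_0,1-\tau_0]$. From $\sigma=\int_{\tau_1}^{\tau_K}d\tau/J(\tau)$ we get $\tau_K-\tau_1\le\sigma\sup J\le1/\tau_0$. Hence $a=\tau_0(\tau_K-\tau_1)$ works.

### 5.2 Discussion of the Design Condition in Section 4

Condition 3(i) and (ii) are immediate when the covariates are independent with variances of order one, $d$ is bounded, and the covariates in $B$ are bounded. A centered Beta$(\nu,1)$ covariate then realizes every exponent $\nu\ge1$ above.

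They also hold for every $\gamma$ with $\sigma>0$, with no restriction on $d$, when $z$ consists of independent uniforms on $[-1,1]$ and an independent Gaussian vector with eigenvalues of order one. Part (i) is clear. Positivity of $\sigma$ excludes the Gaussian block from $B$, so (ii) need only be checked for the uniform block.

After sign changes, write $\sigma=\sigma_0+\sum_j\gamma_j(1+x_j)$ with $\sigma_0,\gamma_j\ge0$. Up to a factor 4, the weight in (ii) is $(\sigma+t)^{-2}=\int_0^\infty ue^{-u(\sigma+t)}du$. Give $(u,x)$ the law obtained by weighting with this integrand. Then $E\{u(\sigma+t)\}=2$, and the $x_j$ are independent given $u$. With $\theta=u\gamma_j>0$,
$$
E\{\theta(1+x_j)\mid u\}=1-\frac{2\theta}{e^{2\theta}-1}\ge\frac{1\wedge\theta}2\ge\frac{\{E(x_j\mid u)\}^2}2 .
$$
Therefore $E\sum_j\{E(x_j\mid u)\}^2\le4$, and the weighted second moment matrix of the uniform block is at most $5I$. This gives (ii).

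### 5.3 Computation

Problem (3.1) is combinatorial, and we claim no efficient algorithm for it. The procedure of Section 4 runs in polynomial time. Steps 1 and 4 become linear programs once residuals and coefficients are split into positive and negative parts, and Step 2 is a sort. There are at most $1+\log_2(\Lambda n/m)$ passes. Only the levels $\tau_1$ and $\tau_K$ need to be fitted before the last one.

### 5.4 Lemmas and Proofs

We use two groups of standard facts.

First, $N$ affine functions on $\mathbb R^D$ produce at most $\{2e(N+D)/D\}^D$ sign vectors (see Matoušek (2002), Chapter 6).

Second, log-concavity is preserved by affine maps and by conditioning on half-spaces. A real log-concave variable $Y\not\equiv0$, possibly constant, has a log-concave survival function. By Borell (1974) and Carbery & Wright (2001), for $l\ge1$, $\theta>0$ and a universal $C$,
$$
(E|Y|^l)^{1/l}\le Cl\,E|Y|,\qquad \mathrm{pr}\{|Y|\le\theta(EY^2)^{1/2}\}\le C\theta. \tag{5.1}
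$$

**Lemma 1.** *For a universal $C$, $\log|\mathcal H_j|\le Cm_j$. For fixed responses, the $s$-sparse $\beta$ produce at most $e^{Cm}$ vectors $(I\{y_i\le x_i^T\beta\})_{i\le n}$.*

*Proof.* The pairs $(v,g)$ lie in at most $\binom pj^4\le e^{4m_j}$ coordinate subspaces of dimension at most $4j$. On each, $h$ is determined by the signs of $x_i^Tv$ and $x_i^Tv\pm2^{-l}x_i^Tg$. These are at most $3n^2/j$ linear functions, so they give at most $(Cn/j)^{8j}\le e^{Cm_j}$ sign vectors. The second claim follows in the same way. □

From here to the end of this subsection, Conditions 2 and 3 are in force. Constants $c,C$ may depend on $a$ and $\kappa$, but not on $\Lambda$. We take $\Lambda$ large, and then $n/m$ large depending on $\Lambda$. Let $\pi(u)=\mathrm{pr}(\sigma\le u)$.

**Lemma 2.** *(a) $\pi(u)\le u/\mu$ for $u>0$, and $1-\pi(u)\le2^{-u/\mu}$ for $u\ge\mu$.*

*(b) If $t<\mu$ and $0<\theta\le1$, then $\pi(\theta t)\le2\theta\pi(t)$ and $\Psi(\theta t)\le4\theta\Psi(t)$.*

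*(c) $m/(2\kappa n)\le r_n\le\kappa(2m/n)^{1/2}$.*

Part (b) makes the order of $r_n$ insensitive to constant factors in $m$.

*Proof.* Log-concavity and $\pi(0)=0$ give $1-\pi(\theta u)\ge\{1-\pi(u)\}^\theta$. Taking $\theta=\mu/u$ proves the tail bound in (a). For $t<\mu$ we have $\pi(t)\le1/2$, so $\pi(\theta t)\le-\theta\log\{1-\pi(t)\}\le2\theta\pi(t)$. Letting $t\uparrow\mu$ gives $\pi(u)\le u/\mu$.

Next, $\Psi(t)=\int_1^\infty2v^{-3}\pi(tv)dv$. Put $v_0=\mu/t$. For $v<v_0$ we have $\pi(\theta tv)\le2\theta\pi(tv)$. The range $v>v_0$ contributes at most $2\theta/v_0^2$ to $\Psi(\theta t)$ by (a), and at least $1/(2v_0^2)$ to $\Psi(t)$. This proves (b). Part (c) follows from $\frac12\min(1,t^2/\kappa^2)\le\Psi(t)\le2\kappa t$. □

For $g\in\mathbb R^p$ and $t>0$, define
$$
\pi_{g,t}=\mathrm{pr}(x^Tg\le t),\qquad\|\delta\|_{g,t}^2=nE\frac{(x^T\delta)^2}{(x^Tg\vee t)^2},\qquad N_{g,t}=nE\frac1{(x^Tg\vee t)^2}.
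$$
These expectations are over a new copy of $x$, with $g$ and $\delta$ held fixed. Halving $t$ multiplies the norm by a factor between 1 and 2. The weight depends only on $x_{A(g)}$, so for $|A(g)|\le d$, Condition 3 gives
$$
N_{g,t}^{1/2}\|\delta_{A(g)^c}\|_2\le\kappa\|\delta\|_{g,t},\qquad\|\delta\|_{\gamma,t}\le\kappa N_{\gamma,t}^{1/2}\|\delta\|_2. \tag{5.2}
$$

**Lemma 3.** *Let $\pi_{g,t}>0$ and $Z=x^T\delta/(x^Tg\vee t)$. There is a universal $C_1$ such that, for integers $l\ge2$ and events $O$,*
$$
E|Z|^l\le l!\,C_1^l(EZ^2)^{l/2}\pi_{g,t}^{1-l/2},\qquad E(Z^2I_O)\le5C_1^2\{\mathrm{pr}(O)/\pi_{g,t}\}^{1/2}EZ^2 .
$$

Lemma 3 takes the place of an RNI condition, with $n\pi_{g,t}$ as the effective sample size.

*Proof.* For $u\ge t$, let $H_u=\{x^Tg\le u\}$ and $V(u)=E\{(x^T\delta)^2I_{H_u}\}$. Then $V(u)\le u^2EZ^2$. Applying (5.1) conditionally on $H_u$ gives
$$
E(|x^T\delta|^lI_{H_u})\le(Cl)^lV(u)\Big\{\frac{V(u)}{\mathrm{pr}(H_u)}\Big\}^{l/2-1}\le(Cl)^lV(u)u^{l-2}\Big(\frac{EZ^2}{\pi_{g,t}}\Big)^{l/2-1}.
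$$
Multiply by $lu^{-l-1}$ and integrate over $u\ge t$. The left side becomes $E|Z|^l$, while $\int_t^\infty2u^{-3}V(u)du=EZ^2$. This proves the first bound. The second follows from the case $l=4$ and the Cauchy–Schwarz inequality. □

**Lemma 4.** *Fix functions $w\ge0$ and $q$ of $x$, a level $\tau$ and $R>0$. Let $\mathcal V\subset\mathbb R^p$ be symmetric with $\log|\mathcal V|\le L$, and suppose $nE|w\,x^Tv|^l\le l!\,C_1^lL^{1-l/2}$ for all $v\in\mathcal V$ and $l\ge2$. Put*
$$
S(\delta)=\sum_{i\le n}w(x_i)\big[\rho_\tau\{y_i-q(x_i)-x_i^T\delta\}-\rho_\tau\{y_i-q(x_i)\}\big].
$$
*With probability at least $1-e^{-L}$, $|S-ES|\le20C_1RL^{1/2}$ throughout $R\operatorname{conv}(\mathcal V)$.*

*Proof.* Each summand is a contraction of $w(x_i)x_i^T\delta$ that vanishes at zero. Let $\varepsilon_i$ be Rademacher signs and $\theta=L^{1/2}/(2C_1)$. Symmetrization and contraction (Ledoux & Talagrand (1991), Lemma 6.3 and Theorem 4.12) give
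$$
E\exp\Big(\frac{\theta\sup|S-ES|}{4R}\Big)\le\sum_{v\in\mathcal V}E\exp\Big\{\theta\sum_i\varepsilon_iw(x_i)x_i^Tv\Big\}\le e^L\exp\Big(L\sum_{l\ge2}2^{-l}\Big)=e^{3L/2}.
$$
Now apply Markov's inequality. □

By Knight's identity, the conditional excess loss at level $\tau_k$ of a prediction error $\Delta$ is $\ell_k(\Delta)=\int_0^\Delta[F\{x^T\beta(\tau_k)+u\mid x\}-\tau_k]du$. Condition 2 yields
$$
(a/2)\min(\Delta^2/\sigma,|\Delta|)\le\ell_k(\Delta)\le\min\{\Delta^2/(2a\sigma),|\Delta|\}. \tag{5.3}
$$

Let $\mathcal G$ consist of the pairs $(g,t)$ with
$$
g\in\eta\mathbb Z^p,\quad|A(g)|\le d,\quad\|g\|_2\le n/m,\quad t\in\{\Lambda2^{-j}:j=0,1,\dots\},\quad t\ge m/n .
$$
The supports are covered by $e^{3m}$ sets of size $3s$. By comparison of volumes, each carries at most $(Cn/m)^{9s}$ lattice points. There are at most $1+2\log_2(n/m)$ values of $t$. Since $n/m\le p/s$, we get $\log|\mathcal G|\le Cm$.

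Let $O_{g,t}=\{(x^Tg\vee t)/(\sigma\vee t)\notin[1/2,2]\}$. Fix a universal $\epsilon_0\in(0,1/2]$ with $5C_1^2(2\epsilon_0)^{1/2}\le1/2$. Call $(g,t)\in\mathcal G$ *calibrated* if
$$
n\pi_{g,t}\ge M/2,\qquad\mathrm{pr}(O_{g,t})\le\epsilon_0\pi_{g,t}.
$$
This property does not depend on the sample.

**Lemma 5.** *Let $(g,t)$ be calibrated and $w=1/(x^Tg\vee t)$. Then $n\pi(2t)\ge M/4$. Moreover, with universal implied constants,*
$$
\|\delta\|_{g,t}\asymp\|\delta\|_{\gamma,t},\qquad N_{g,t}\asymp N_{\gamma,t}. \tag{5.4}
$$
*If $\|\delta\|_{g,t}^2\le cM$, then $nE\{w\ell_k(x^T\delta)\}\ge a\|\delta\|_{g,t}^2/16$.*

Lemma 5 shows that wrong weights on a small set are harmless. It also prevents errors from accumulating across passes.

*Proof.* Write $O=O_{g,t}$. Outside $O$, $x^Tg\le t$ implies $\sigma\le2t$, so $\pi(2t)\ge\pi_{g,t}/2$. By Lemma 3, $O$ carries at most half of each of $\|\delta\|^2_{g,t}$ and $\|\delta\|^2_{\gamma,2t}$. Outside $O$, the weights $w$ and $1/(\sigma\vee2t)$ differ by a factor of at most 4. The norms are therefore equivalent. Taking $\delta$ to be the first unit vector gives $N_{g,t}\asymp N_{\gamma,t}$.

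Outside $O$ we also have $\sigma\le2/w$. With $Z=w\,x^T\delta$, (5.3) gives $w\ell_k(x^T\delta)\ge(a/4)(Z^2-Z^4)I_{O^c}$. By Lemma 3,
$$
nE\{w\ell_k(x^T\delta)\}\ge(a/4)\big(\|\delta\|_{g,t}^2/2-C\|\delta\|_{g,t}^4/M\big),
$$
which proves the last claim. □

**Lemma 6.** *With probability at least $1-e^{-m}$, the following hold for all $(g,t)\in\mathcal G$.*

*(a) If $\#\{i\le n:x_i^Tg\le t\}\ge M$, then $n\pi_{g,t}\ge M/2$. Otherwise $n\pi_{g,t}\le2M$.*

*(b) If $(g,t)$ is calibrated, then $1/2\le\hat N/N_{g,t}\le2$, and every minimizer of (4.1) satisfies $\|\hat\beta^{(k)}-\beta(\tau_k)\|_{g,t}\le C\Lambda m^{1/2}$ for all $k$.*

The uniformity in Lemma 6 lets every pass reuse the same observations.

*Proof.* For a fixed pair, Chernoff's bound gives (a) except with probability $e^{-cM}$. It gives the claim on $\hat N$ in the same way, since $0\le t^2w^2\le1$ and $t^2N_{g,t}\ge M/2$. For large $\Lambda$, the union bound over $\mathcal G$ costs at most $e^{-m}/2$.

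Fix $k$ and a calibrated pair. Write $A=A(g)$, $N=N_{g,t}$ and
$$
u=\|\delta\|_{g,t},\qquad u'=(N/s)^{1/2}\|\delta_{A^c}\|_1,\qquad R=600\kappa^2\Lambda m^{1/2}/a .
$$
Suppose $u+u'\le R$. Split $A^c$ into blocks $T_1,T_2,\dots$ of size $s$, the last possibly smaller, in decreasing order of $|\delta_j|$. By (5.2),
$$
\sum_l\|\delta_{T_l}\|_2\le\|\delta_{A^c}\|_2+s^{-1/2}\|\delta_{A^c}\|_1\le\kappa RN^{-1/2}.
$$
Then (5.2) and (5.4) give $\sum_l\|\delta_{T_l}\|_{g,t}\le CR$, and the triangle inequality gives $\|\delta_A\|_{g,t}\le CR$.

In each coordinate subspace of dimension $3s$, take a symmetric $1/2$-net of the $\|\cdot\|_{g,t}$-unit sphere with at most $2\cdot5^{3s}$ points. Its convex hull contains the ball of radius $1/2$ in that subspace. The union $\mathcal V$ of these nets satisfies $\log|\mathcal V|\le Cm$ and $\{u+u'\le R\}\subset CR\operatorname{conv}(\mathcal V)$.

Choose $L=C'm\ge\log|\mathcal V|$ with $K|\mathcal G|e^{-L}\le e^{-m}/2$. For large $\Lambda$ we have $L\le M/2\le n\pi_{g,t}$, so Lemma 3 supplies the moment condition of Lemma 4. Take $q=x^T\beta(\tau_k)$ there. Outside an event of total probability $e^{-m}/2$, we get $|S-ES|\le C_2Rm^{1/2}$ on $\{u+u'\le R\}$ for all $k$ and all calibrated pairs, where $C_2$ does not depend on $\Lambda$.

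Let $G(\delta)$ be the increase in (4.1) from $\beta(\tau_k)$ to $\beta(\tau_k)+\delta$. By sparsity, the $\ell_1$ norm in the penalty increases by at least $\|\delta_{A^c}\|_1-2s^{1/2}\|\delta_{A^c}\|_2$. By (5.2), the penalty therefore increases by at least $\Lambda(m\hat N/N)^{1/2}(u'-2\kappa u)$.

Take $\Lambda\ge4C_2$ large enough that $R^2\le cM$. On the sphere $u+u'=R$ we have $u'-2\kappa u\ge R-3\kappa u$, so Lemma 5 gives
$$
G(\delta)\ge\frac{au^2}{16}-6\kappa\Lambda m^{1/2}u+\frac{\Lambda m^{1/2}R}4\ge\frac{(150-144)\kappa^2\Lambda^2m}a>0 .
$$
As $G$ is convex and $G(0)=0$, all its minimizers lie inside this sphere. □

### 5.5 Proofs of Theorems

*Proof of Theorem 1.* By Hoeffding's inequality and Lemma 1, the true coefficients violate (3.1) with probability at most $\sum_j2Ke^{(C-2C_0^2)m_j}\le1/(2p)$. When they are feasible, every $\bar\beta^{(k)}$ is $s$-sparse.

For $h\in\mathcal H_s$, let
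$$
W_h=\sup_{\|\beta\|_0\le s}\Big|\sum_ih_i\big[I\{y_i\le x_i^T\beta\}-F(x_i^T\beta\mid x_i)\big]\Big|.
$$
Symmetrization, Lemma 1 and the maximal inequality for finitely many Rademacher sums give $EW_h\le Cm^{1/2}\|h\|_2$. The bounded differences inequality gives $\mathrm{pr}(W_h>EW_h+u\|h\|_2)\le e^{-2u^2}$. So, except with probability $1/(2p)$, $W_h\le Cm^{1/2}\|h\|_2$ for all $h\in\mathcal H_s$.

On these events, let $h\in\mathcal H_s$ be generated by $v=\bar\beta^{(k)}-\beta(\tau_k)$ and $g$. Put $\zeta_i=\min(1,|x_i^Tv|/x_i^Tg)$. By construction, $|h_i|\le\zeta_i$ and $\zeta_i^2\le4h_i^2+4s/n$. Condition 1, monotonicity of $F$ and (3.1) give
$$
a\|h\|_2^2\le\sum_ih_i\{F(x_i^T\bar\beta^{(k)}\mid x_i)-\tau_k\}\le(C+C_0)m^{1/2}\|h\|_2 .
$$
Hence $\sum_i\zeta_i^2\le4\|h\|_2^2+4s\le Cm/a^2$. □

*Proof of Corollary 1.* Condition 1 holds with the constant scale $\sigma_0=L_0/U'$ and $a=L_0\sigma_0/2$. For $\Delta=X\{\bar\beta^{(k)}-\beta(\tau_k)\}$, Theorem 1 gives $\sum_i\min(\sigma_0^2,\Delta_i^2)\le R^2$, where $R=C'm^{1/2}/L_0$.

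If $\|\Delta\|_2>2R$, rescale $\Delta$ to have norm $2R$. This cannot increase the sum. But $\min(\sigma_0^2,u^2)\ge u^2-|u|^3/\sigma_0$, so by the RNI inequality the sum is at least $4R^2\{1-2R/(\sigma_0qn^{1/2})\}\ge2R^2$, a contradiction. Thus $\|\Delta\|_2\le2R$, and the RE inequality finishes the proof. □

*Proof of Theorem 2.* We work on the event of Lemma 6.

*Every visited pair is calibrated.* For the initial pair, $\pi_{0,\Lambda}=1$ and $\mathrm{pr}(O_{0,\Lambda})=\mathrm{pr}(\sigma>2\Lambda)\le\epsilon_0$ by Lemma 2.

Suppose the current pair $(g,t)$ is calibrated, and put $\delta^{(k)}=\hat\beta^{(k)}-\beta(\tau_k)$. Lemmas 5 and 6 and (5.2) give $\hat r^2\asymp m/N_{\gamma,t}$ and
$$
\|\delta^{(k)}\|_{\gamma,t}\le C\Lambda m^{1/2},\qquad\|\delta^{(k)}_{B^c}\|_2\vee\|\delta^{(k)}_{A(g)^c}\|_2\le C\Lambda\hat r. \tag{5.5}
$$
In particular $\|\hat\gamma_{B^c}\|_2\le\Lambda^2\hat r$ for large $\Lambda$. Hence $|A'|\le d$ and $\|g'-\hat\gamma\|_2\le\Lambda^2\hat r+(m/n)^2$. Since $N_{\gamma,t}\le n/t^2\le n^3/m^2$, (5.2) and (5.5) yield
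$$
\|g'-\gamma\|_{\gamma,t}\le C\Lambda^2m^{1/2}. \tag{5.6}
$$

Condition 3, with $A=\{1\}$ in (i) and $t\to\infty$ in (ii), gives $\kappa^{-2}I\preceq Exx^T\preceq\kappa^2I$. Lemma 2 then gives $\|\gamma\|_2\le C$ and $E(\sigma\vee t)^2\le C\Lambda^2$. By (5.1), the Cauchy–Schwarz inequality and (5.6),
$$
\|g'-\gamma\|_2\le CE|x^T(g'-\gamma)|\le C\Lambda^3(m/n)^{1/2}. \tag{5.7}
$$
So $(g',t/2)\in\mathcal G$ whenever $t/2\ge m/n$.

Let $O'=\{|x^T(g'-\gamma)|>\frac12\max(\sigma,t/2)\}$, which contains $O_{g',t/2}$. Markov's inequality and (5.6) give
$$
n\,\mathrm{pr}(O')\le C\Lambda^4m\le\epsilon_0M/2 .
$$
If the iteration continues, Lemma 6(a) gives $n\pi_{g',t/2}\ge M/2$. The next pair is then calibrated.

*The iteration stops at the right accuracy.* We claim that $n\pi(t/4)\le3M$ in the last pass. If $t/2<m/n$, this follows from Lemma 2(a). Otherwise it follows from Lemma 6(a), because $\{\sigma\le t/4\}\subset\{x^Tg'\le t/2\}\cup O'$.

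Put $r=16\Lambda^5r_n$, which is less than $\mu$ for large $n/m$. By Lemma 2(b),
$$
4M\le n\Psi(r)\le n\pi(t/4)+r^2N_{\gamma,t/4}\le3M+16r^2N_{\gamma,t}.
$$
Thus $m/N_{\gamma,t}\le C\Lambda^5r_n^2$. Conversely, Lemma 5 gives $n\Psi(2t)\ge n\pi(2t)>m$. So $2t>r_n$, and $N_{\gamma,t}\le4N_{\gamma,r_n}=4m/r_n^2$.

From now on constants may depend on $\Lambda$. We have shown that $\hat r\asymp r_n$, and (4.2) follows from (5.5).

*The final fit.* Condition on the first $n$ observations, fix $k$, and write $A=A(g)$. The candidates in Step 4 are $\beta(\tau_k)+\delta^{(k)}_{A^c}+v$ with $v$ supported on $A$. Put
$$
\Delta_0=x^T\delta^{(k)}_{A^c},\qquad\omega=I\{x^Tg'\ge1/\Lambda\},\qquad D=\{|x^T(g'-\gamma)|>1/(2\Lambda)\}.
$$
Let $G(v)$ be the objective at $v$ minus its value at 0. Then $EG(v)=nE[\omega\{\ell_k(\Delta_0+x^Tv)-\ell_k(\Delta_0)\}]$.

By (5.5), $E\Delta_0^2\le Cr_n^2$. By (5.7) and the fourth moment in (5.1), $\mathrm{pr}(D)\le C(m/n)^2\le1/8$. If $\omega=1$ and $D$ fails, then $\sigma\ge1/(2\Lambda)$. Hence (5.3) and Lemma 2(c) give
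$$
E\{\omega\ell_k(\Delta_0)\}\le CE\Delta_0^2+\{E\Delta_0^2\;\mathrm{pr}(D)\}^{1/2}\le Cr_n^2 .
$$

Let $0<\|v\|_2\le1$ and $\Delta=\Delta_0+x^Tv$, so that $E\Delta^2\ge\|v\|_2^2/\kappa^2$. By Lemma 2(a) and (5.1), for small $c$ the event
$$
\{1/\kappa\le\sigma\le3\kappa,\ |\Delta|\ge c\|v\|_2\}\setminus D
$$
has probability at least $1/2-3/8$. On it $\omega=1$, provided $\Lambda\ge2\kappa$. So (5.3) gives $E\{\omega\ell_k(\Delta)\}\ge c\|v\|_2^2$.

Apply Lemma 4 to the second half of the sample, with $w=\omega$, $q=x^T\beta(\tau_k)+\Delta_0$ and $L=3d+\log(K/\alpha)\le11m\le n$. Take $\mathcal V$ to be a symmetric $1/2$-net, of size at most $2\cdot5^d$, of the sphere $\{v=v_A:nE(x^Tv)^2=1\}$. The moment condition follows from Lemma 3 for the pair $(0,1)$. For fixed $R\le1$, except with probability $\alpha/K$,
$$
G(v)\ge cnR^2-Cnr_n^2-CR(nL)^{1/2}\qquad\text{whenever }\|v\|_2=R .
$$
The right side is positive when $R$ is a large multiple of $r_n+(L/n)^{1/2}$, and this $R$ is at most 1 for large $n/m$. By convexity, every minimizer has $\|v\|_2\le R$. Together with (5.5) and a union bound over $k$, this proves (4.3). The total failure probability is at most $e^{-m}+\alpha$. □

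*Proof of Theorem 3.* Here $\beta(\tau_k)=\beta+\varsigma\Phi^{-1}(\tau_k)\gamma$ and $\gamma$ is fixed, so it suffices to consider estimators of $\beta$. Let $t=\theta r_n$ with $\theta\in(0,1)$.

Since $p\ge n\ge Cm$, the sparse Varshamov–Gilbert lemma (Massart (2007), Lemma 4.10) gives $J\ge e^{cm}$ vectors $\beta^1,\dots,\beta^J$ supported in $B^c$, each with $s-d$ nonzero entries and norm $t$, at mutual distances greater than $t/2$. Draw $\beta$ uniformly from them, and put $V(x)=J^{-1}\sum_j(x^T\beta^j)^2$.

Given $\beta$ and the design, the responses are independent and Gaussian. The capacity bound for a Gaussian channel shows that the mutual information between $\beta$ and the $2n$ observations is at most
$$
nE\log\Big(1+\frac V{\varsigma^2\sigma^2}\Big)\le nE\frac V{\varsigma^2(\sigma\vee t)^2}+2nE\log\frac{\sigma\vee t}\sigma .
$$
By Condition 3(ii), the first term is at most $n\kappa^2\Psi(t)/\varsigma^2$. By Lemma 2(b), the second is
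$$
2n\int_0^t\pi(u)u^{-1}du\le4n\pi(t)\le4n\Psi(t).
$$
The same lemma gives $n\Psi(t)\le4\theta m$. For small $\theta$, Fano's inequality now shows that every estimator has error at least $t/4$ on $B^c$ with probability at least $1/2$.

Next compare $\beta=0$ with $\beta=\varsigma\gamma/(2n)^{1/2}$. The Kullback–Leibler divergence between the two sample laws is $1/2$, so their total variation distance is at most $1/2$. Also $\|\gamma\|_2\ge(E\sigma^2)^{1/2}/\kappa\ge1/(2\kappa^2)$. Under one of the two laws, the error is therefore at least $cn^{-1/2}$ with probability at least $1/4$. Taking the larger of the two lower bounds proves the second claim. □

*Proof of Corollary 2.* Declare a difference nonzero when $|\tilde\beta_j^{(k)}-\tilde\beta_j^{(k-1)}|>2\xi_2$. By (4.3), all these decisions are correct. They identify the set $T$ consisting of the intercept and the coefficients that vary with $k$, and $T\supset B$. For $j\in T$, declare $\beta_j(\tau_k)\ne0$ when $|\tilde\beta_j^{(k)}|>\xi_2$. For $j\notin T$, do so when $|\hat\beta_j^{(k)}|>\xi_1$. These decisions are correct by (4.3) and (4.2), respectively. □
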